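\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,enumitem}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\Ent}{H}
\DeclareMathOperator{\KL}{D}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\id}{\mathrm{id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
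\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{The group-private leakage of non-interactive local privacy protocols, up to a universal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
Suppose that $n$ users with i.i.d.\ data each send one report through the same privacy protocol, and that the reports are shuffled. The aggregator then learns the mutual information between the input tallies and the output tallies. Lopuhaä-Zwakenberg, \v{S}kori\'{c} and Li call this the group-private information. We determine it up to an absolute constant factor, for all protocols, input distributions, finite alphabets and numbers of users, without assuming Local Differential Privacy. It lies between $\max\{\Psi,\Gamma\}$ and $\Gamma+C\Psi$. Here $\Psi$ is $n^2$ times the mutual information between one user's data and one random report, and $\Gamma$ measures the gain from estimating a list of head counts. Thus two elementary attacks account for the leakage, and the second does so with the exact coefficient. A list that attains the upper bound can be found with a number of real operations that is polynomial in the alphabet sizes.

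\textbf{key words:} local privacy, shuffling, privacy metrics, mutual information, tallies, Cheeger inequalities

\section{Introduction}

\subsection{Information about the tallies}

An aggregator who collects randomised reports learns about the population, about the particular group of users who were sampled, and about the individuals in that group. Lopuhaä-Zwakenberg, \v{S}kori\'{c} and Li \cite{LSL} base their metrics for Local Differential Privacy (LDP) on this distinction. Let $P$ be the population distribution, $\vec X$ the users' data, $T$ its tallies and $\vec Y$ the reports. The aggregator's information splits as
\begin{equation}
\I(\vec Y;\vec X)=\I(\vec Y;P)+\I(\vec Y;T|P)+\I(\vec Y;\vec X|T).
\end{equation}

The middle, \emph{group-private}, term matters for two reasons. For utility, it is the difference between what is learned about the tallies and what is learned about the population. For privacy, it is the part of the leakage that anonymity cannot remove: it equals the total leakage when the reports are shuffled.

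Without shuffling, the leakage is $n$ times a one-user quantity. With shuffling, it is the expected logarithm of an $n\times n$ permanent. Its growth for a fixed protocol and $n\to\infty$ follows from \cite{LSL}. That limit says little when the alphabet is large, when some values are rare, or when the noise depends on $n$. The closing section of \cite{LSL} asks for approximations to its metrics that are easy to compute and provably accurate for general protocols. We give such an approximation for the group-private term.

\subsection{Contributions and outline}

Throughout, the data are i.i.d.\ given $P$, and every user applies the same protocol once, independently of the others. Write $\cL_n$ for the group-private information at a fixed value of $P$. The main result (Theorem \ref{thm:main}) is
\begin{equation}\label{eq:intro}
\max\{\Psi_n,\Gamma_n\}\ \le\ \cL_n\ \le\ \Gamma_n+C\,\Psi_n
\end{equation}
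with an absolute constant $C$. The term $\Psi_n$ comes from linking single reports to single users. The term $\Gamma_n$ comes from estimating how many users have their data in each of a list of sets. Both are expressed in $n$ and the distribution of one user's data and report. The lower bounds are elementary. The upper bound says that no use of the whole collection of reports achieves substantially more.

We also obtain the following.
\begin{itemize}[wide=0pt]
\item \emph{Limit behaviour} (Section \ref{sec:limit}): For a protocol of rank $d$ one has $\cL_n=\Gamma_n+O(d)$ for every $n$. For an $\varepsilon$-LDP protocol, $\Psi_n$ alone determines $\cL_n$ within a factor $O(1+\varepsilon)$.
\item \emph{Average privacy after shuffling} (Section \ref{sec:avg}): Up to three nats per user, shuffling lowers each user's information density by $\log n$, stopping at zero.
\item \emph{A multiway Cheeger inequality} (Section \ref{sec:cheeger}): The proof compares the product of the eigenvalues of a channel's Laplacian with the product of its multiway expansion constants. This removes a $\log\log$ factor from a theorem of Liang and Han \cite{LH}.
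\item \emph{Protocols and computation} (Section \ref{sec:protocols}): We evaluate (\ref{eq:intro}) for Generalised Randomised Response on uniform data, and explain how to approximate $\cL_n$ in general.
\end{itemize}
All proofs are collected in the appendices.

\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, and $\log_+x=\max\{0,\log x\}$. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to absolute constants. We write $\Poi(m;t)=\e^{-t}t^m/m!$. For entropy $\Ent$, mutual information $\I$ and relative entropy $\KL$, see \cite{CT}.

\subsection{Privacy protocols}

A \emph{privacy protocol} is a stochastic matrix $Q=(Q_{y|x})$ from a finite set $\cA$ of size $a$ to a finite set $\cB$ of size $b$. It is \emph{$\varepsilon$-LDP} if $Q_{y|x}\le\e^\varepsilon Q_{y|x'}$ for all $x,x',y$. We assume this only where it is stated.

Given a distribution $p$ on $\cA$, let $(X,Y)$ have distribution $p_xQ_{y|x}$, and let $q$ be the distribution of $Y$. We discard symbols of probability zero and put
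\begin{equation}
\ell(x,y)=Q_{y|x}/q_y .
\end{equation}
Inside an expectation, $\ell$ means $\ell(X,Y)$. Thus $\log\ell$ is the information density, and $\I(X;Y)=\E\log\ell$. The \emph{maximal correlation} is the least $\rho\ge0$ such that $\E\Var(f(X)|Y)\ge(1-\rho^2)\Var f(X)$ for all $f$.

\subsection{The shuffled setting}

We use the model of \cite{LSL}. The distribution $P$ is drawn from a prior $\mu$. Given $P=p$, the pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent copies of $(X,Y)$. The tallies are $T_x=\#\{i:X_i=x\}$ and $S_y=\#\{i:Y_i=y\}$. Seeing the shuffled reports is equivalent to seeing $S$.

\begin{definition}
The \emph{group-private leakage} is $\cL_n=\cL_n(p,Q)=\I(T;S|P=p)$.
\end{definition}

\begin{lemma}\label{lem:split}
For every prior $\mu$,
\[
\E_\mu\,\cL_n(P,Q)=\I(\vec Y;T|P)=\I(\vec Y;T)-\I(\vec Y;P)=\I(S;\vec X|P).
\]
\end{lemma}

Our bounds are uniform in $p$, so they can be averaged over any prior. From now on $p$ is fixed unless a prior is mentioned.

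\section{Existing results}

\subsection{Amplification by shuffling}

Shuffled $\varepsilon$-LDP reports satisfy central differential privacy with much better parameters, as long as $\e^\varepsilon$ is well below $n$ \cite{EFM,BBGN,FMT}. These are worst-case guarantees, which a bound on mutual information does not replace. However, a bound in terms of $\varepsilon$ cannot determine the leakage of a given protocol, and it is void if some report excludes some input. Asymptotic results for individual protocols, some of them beyond pure LDP, appear in \cite{Shv,TL}. Su, Cheng and Wang \cite{SCW} study the mutual information about a single user.

\subsection{Information-theoretic results}

For a fixed protocol and a continuous prior, \cite[Theorem 6.7]{LSL} gives the group-private information as $\frac{b'-1}{2}\log n$ plus a bounded term. Here $b'$ is the number of connected components of the bipartite graph $\{(x,y):Q_{y|x}>0\}$. This number is discontinuous in $Q$, so the result cannot be uniform. The capacity results for the noisy permutation channel $T\to S$ \cite{Mak,TP} also concern a fixed channel.

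In statistics, $(T,S)$ is called a broken sample. The $\chi^2$-divergence between its distribution and the product of its marginals is known \cite{BH,JWX}. It yields
\begin{equation}\label{eq:old}
\cL_n\le\sum_{j\ge2}\log\frac1{1-\rho_j^2},
\end{equation}
where $1=\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations of $(X,Y)$. This bound is infinite if $b'>1$, can be dominated by pairs $(x,y)$ that almost never occur, and is twice the value predicted by the central limit theorem.

The closest work in method is that of Han and Niles-Weed \cite{HNW} and Liang and Han \cite{LH}. They give dimension-free bounds for a different divergence, between a shuffled fixed dataset and an i.i.d.\ one. The first paper uses complex Gaussians to bound permanents, and the second uses the higher-order Cheeger inequality \cite{LOT} to bound the sum in (\ref{eq:old}). We build on both ideas. McCullagh \cite{McC} approximates permanents of well-behaved matrices by a determinant with the Gaussian exponent $\frac12$. We are not aware of earlier matching bounds on $\cL_n$ that hold for all $p$, $Q$ and $n$.

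\section{New metrics}

\subsection{Linking}

\begin{definition}
Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of the data and the reports. The \emph{linking leakage} is $\Psi_n=n^2\,\I(X_1;Y_J)$.
\end{definition}

With $g(z)=(1+z)\log(1+z)-z\ge0$, one has
\begin{equation}\label{eq:psi}
\Psi_n=n^2\sum_{x,y}p_xq_y\;g\Big(\frac{\ell(x,y)-1}{n}\Big).
\end{equation}
This equals $\I(X;Y)$ for $n=1$. It tends to $\frac12\sum p_xq_y(\ell-1)^2$ as $n\to\infty$.

\subsection{Counting}

For $U\subseteq\cA$ put $\err(U)=\E\Var(\one_U(X)|Y)$. From the shuffled reports, the number of users with data in $U$ can be estimated with mean squared error $n\err(U)$. This is informative if the count was more uncertain beforehand. When several sets are used, only the new part of each set should be credited.

\begin{definition}
A \emph{list} is a sequence $\cU=(U_1,\ldots,U_k)$ of subsets of $\cA$, with $k\ge0$, such that the sets
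\[
D_j=U_j\setminus(U_1\cup\dots\cup U_{j-1})\quad(1\le j\le k),\qquad D_0=\cA\setminus(U_1\cup\dots\cup U_k)
\]
are all nonempty. Put $\bar p_j=1-p(U_1\cup\dots\cup U_j)$ and $v_j=p(D_j)\bar p_j/\bar p_{j-1}$. The \emph{value} of the list is
\begin{equation}
\Gamma_n(\cU)=\frac12\sum_{j=1}^k\log\frac{nv_j}{5\,(n\err(U_j)+1)} .
\end{equation}
The \emph{counting leakage} is $\Gamma_n=\max_{\cU}\Gamma_n(\cU)\ge0$.
\end{definition}

The number $v_j$ is the expected variance of $\one_{U_j}(X)$ for an observer who is told $X$ whenever it lies in an earlier set. So each term compares the variance of a count before and after the reports are seen. The added $1$ reflects that counts are integers. We will use
\begin{equation}\label{eq:v}
v_j\le p(U_j)(1-p(U_j)),\qquad \sum_{j=1}^kv_j\le1,\qquad \prod_{j=1}^kv_j=\prod_{j=0}^kp(D_j).
\end{equation}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
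There is an absolute constant $C$ such that for every privacy protocol $Q$, every distribution $p$ and every $n\ge1$,
\begin{equation}
\max\{\Psi_n,\Gamma_n\}\ \le\ \cL_n\ \le\ \Gamma_n+C\,\Psi_n .
\end{equation}
In particular $\cL_n\asymp\Psi_n+\Gamma_n$. Moreover, some list $\cU$ of length at most $C\Psi_n$ satisfies $\cL_n\le\Gamma_n(\cU)+C\Psi_n$.
\end{theorem}

\begin{remark}
Neither term can be omitted. For the identity protocol on a uniform bit, $\Psi_n\le1$ while $\cL_n=\frac12\log n+O(1)$. If $0<\rho^2\le\frac45$, then $\Gamma_n=0$ by (\ref{eq:v}), while $\cL_n>0$.
\end{remark}

\section{Limit behaviour}\label{sec:limit}

The counting leakage is a finite-$n$ version of the component count $b'$.

\begin{corollary}\label{cor:limit}
If $Q$ has rank $d$, then $0\le\cL_n-\Gamma_n\le C(d-1)$ for all $p$ and $n$. For fixed $Q$ and fixed $p$ of full support, $\Gamma_n-\frac{b'-1}{2}\log n$ is bounded as $n\to\infty$.
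\end{corollary}

Counting dominates only if some function of the data is nearly determined by the report.

\begin{corollary}\label{cor:gap}
One has
\[
\Psi_n\le\cL_n\le C\,\Psi_n\log\frac{\e}{\max\{1-\rho^2,\,1/n\}}.
\]
If $Q$ is $\varepsilon$-LDP, then $\Psi_n\le\cL_n\le C(1+\varepsilon)\Psi_n$.
\end{corollary}

\section{Average privacy after shuffling}\label{sec:avg}

The average privacy of \cite{LSL} is $1-\I(\vec Y;\vec X|P)/\Ent(\vec X|P)$. Its shuffled counterpart has $S$ in place of $\vec Y$. Before shuffling, the leakage per user is $\E\log\ell$. After shuffling it is $\cL_n/n$, for which the first step of our proof already gives the following.

\begin{proposition}\label{prop:logn}
For all $p$, $Q$ and $n$,
\[
-1\ \le\ \frac{\cL_n}{n}-\E\log_+\frac{\ell}{n}\ \le\ 3 .
\]
\end{proposition}

This describes protocols that still leak many nats per user after shuffling. Theorem \ref{thm:main} also covers those for which the total leakage is far below $n$.

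\section{A multiway Cheeger inequality}\label{sec:cheeger}

Put $\lambda_j=1-\rho_j^2$ for $1\le j\le a$. These are the Laplacian eigenvalues of the Markov chain on $\cA$ that draws a report and then resamples the input from its posterior. The \emph{$j$-way expansion} of this chain is
\[
h_j=\min_{U_1,\ldots,U_j}\ \max_{i\le j}\ \frac{\err(U_i)}{p(U_i)},
\]
where the sets are disjoint and nonempty. It is standard that $\lambda_j\le2h_j$. The converse inequalities lose a square root and a factor depending on $j$ \cite{LOT}. For the product over $j$, these losses disappear.

\begin{proposition}\label{prop:cheeger}
Let $\theta=\E\ell=\sum_j\rho_j^2$ and $k^*=\min\{a,\lfloor1+93\theta\rfloor\}$. If $\lambda_2>0$, then
\[
\sum_{j=2}^a\log\frac1{\lambda_j}=\sum_{j=2}^{k^*}\log\frac1{h_j}+O(\theta).
\]
This also holds if the reports take values in an arbitrary measurable space.
\end{proposition}

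We apply this in the setting of \cite{LH}. For a family $\mathcal P$ of distributions, let $\chi^2(\mathcal P)$ be the supremum, over $m$ and $P_1,\ldots,P_m\in\mathcal P$, of the $\chi^2$-divergence of a shuffled sample of $P_1\otimes\dots\otimes P_m$ from $(\frac1m\sum_iP_i)^{\otimes m}$. Let $\mathsf C$ be the supremum of $\theta-1$ over channels whose output distributions lie in $\mathcal P$, and over their input distributions. Let $\mathsf D_j$ be the infimum of those $D$ for which $\mathcal P$ splits into $j$ classes with $\int\sqrt{\mathrm dP'\mathrm dP''}\ge\e^{-D/2}$ for all $P',P''$ in the same class.

\begin{corollary}\label{cor:LH}
If $\mathsf C<\infty$, then $\log(1+\chi^2(\mathcal P))=O\big(1+\mathsf C+\sum_{j=1}^{\lfloor\mathsf C\rfloor+1}\mathsf D_j\big)$.
\end{corollary}

In \cite[Theorem 1.3]{LH} the term $1+\mathsf C$ carries a further factor of order $\log\log\mathsf C$.

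\section{Analysis of privacy protocols}\label{sec:protocols}

\subsection{Generalised Randomised Response}

This protocol has $\cB=\cA$ and $Q_{y|x}=\rho\one_{x=y}+(1-\rho)/a$, where $\rho=(\e^\varepsilon-1)/(\e^\varepsilon+a-1)$.

\begin{proposition}\label{prop:grr}
Let $p$ be uniform. For all $a\ge2$, $n\ge1$ and $\varepsilon>0$, put
\[
B_1=n\rho\log\Big(1+\frac{\rho a}{n}\Big),\qquad B_2=\frac{a-1}{2}\log_+\frac1{1-\rho^2+a/n}.
\]
Then $\cL_n\asymp B_1+B_2$ and $\cL_n=B_2+O(B_1)$.
\end{proposition}

\subsection{Computational complexity}

The sum (\ref{eq:psi}) has $ab$ terms. The maximum defining $\Gamma_n$ ranges over exponentially many lists, but it need not be searched.

\begin{proposition}\label{prop:comp}
Given $p$, $Q$ and $n$, a list as in Theorem \ref{thm:main} can be found with a number of elementary real operations that is polynomial in $a$ and $b$ and does not depend on $n$. The number $\max\{\Psi_n,\Gamma_n(\cU)\}$ then approximates $\cL_n$ within an absolute constant factor.
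\end{proposition}

The operations are arithmetic, comparison, rounding, $\exp$ and $\log$. We do not analyse numerical precision.

\section{Future work}

The constant $C$ produced by the proof is large, and its best value is open. The upper bound uses that all users have the same distribution and send a single message. We do not know the corresponding formula for heterogeneous users or multi-message shuffling. Finally, an equally uniform description of $\I(\vec Y;P)$ would combine with Lemma \ref{lem:split} to describe the tally utility itself.

\appendix

\section{Short proofs}

\begin{proof}[Proof of Lemma \ref{lem:split}]
The tallies $T$ are sufficient for $P$, so $P\to T\to\vec Y$ is a Markov chain. Hence $\I(\vec Y;T)=\I(\vec Y;P)+\I(\vec Y;T|P)$. By exchangeability, given $(P,T,S)$ each of $\vec X$ and $\vec Y$ is a uniformly random arrangement of its tallies. So $\I(\vec Y;T|P)=\I(S;T|P)=\I(S;\vec X|P)$.
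\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
The $Y_i$ are independent, and so are the $X_i$. The distribution of $Y_J$ given $\vec X$ depends only on $T$. Therefore
\[
\cL_n=\I(T;\vec Y)\ge n\I(T;Y_1)=n\I(\vec X;Y_J)\ge n^2\I(X_1;Y_J)=\Psi_n .
\]

Now take a list with $k\ge1$. Let $Z_j$ and $N_j$ be the numbers of users with data in $U_j$ and in $D_j$. An integer random variable of variance $s$ has entropy at most $\frac12\log(2\pi\e(s+\frac1{12}))$ \cite{CT}. Since $\E\Var(Z_j|\vec Y)=n\err(U_j)$, we get
\[
2\Ent(Z_j|\vec Y)\le\log\big(2\pi\e(n\err(U_j)+1)\big).
\]
Conditioning on all $T_x$ with $x\in U_1\cup\dots\cup U_{j-1}$ shows that $\Ent(Z_j|Z_1,\ldots,Z_{j-1})\ge\Ent(N_j|N_1,\ldots,N_{j-1})$. So $\Ent(Z)\ge\Ent(N)$. The standard bounds $\Poi(m;t)\le(2\e t)^{-1/2}$ \cite{BHJ} and $\Poi(n;n)\ge1/(\e\sqrt n)$ give
\[
\PP(N=m)=\frac{\prod_{j=0}^k\Poi(m_j;np(D_j))}{\Poi(n;n)}\le\e\sqrt n\prod_{j=0}^k\big(2\e np(D_j)\big)^{-1/2}.
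\]
By (\ref{eq:v}), $2\Ent(N)\ge\log(2/\e)+\sum_{j=1}^k\log(2\e nv_j)$. Since $\pi\e/2<5$, it follows that $\cL_n\ge\Ent(Z)-\sum_j\Ent(Z_j|\vec Y)\ge\Gamma_n(\cU)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Since $g(z)\le z^2$, we have $\Psi_n\le\sum p_xq_y(\ell-1)^2=\sum_{j\ge2}\rho_j^2\le d-1$. This gives the first claim. One has $\err(U)=0$ exactly when $U$ is the set of inputs of a union of components. The indicators of the sets in a list, together with $\one_\cA$, are linearly independent. So a list contains at most $b'-1$ sets of error zero, and this number is attained. Each such set contributes $\frac12\log n$ plus a bounded term, and the other sets contribute bounded terms. There are finitely many lists.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
By (\ref{eq:v}), $\err(U_j)\ge(1-\rho^2)v_j$ and $v_j\le1$. So each term of $\Gamma_n(\cU)$ is at most $-\frac12\log\max\{1-\rho^2,1/n\}$. Apply this to the short list of Theorem \ref{thm:main}. Under $\varepsilon$-LDP every posterior is at least $\e^{-\varepsilon}p$, whence $1-\rho^2\ge\e^{-\varepsilon}$.
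\end{proof}

\section{Proof of the upper bound in Theorem \ref{thm:main}}

\subsection{Sketch of the proof}

\begin{enumerate}[wide=0pt]
\item We bound $\cL_n$ by a second moment in which $\ell$ may be lowered at an explicit cost (Lemma \ref{lem:second}). Truncating $\ell$ gives an operator $K$ of trace $\theta=O(1+\Psi_n)$.
\item We partition $\cA$ into $O(1+\theta)$ cells that lose little in a prescribed quadratic form (Lemma \ref{lem:cells}).
\item The second moment gives $-\log\det(\id-K)$, which is twice too large. The excess comes from atypical tallies, and restricting the cell totals removes it (Proposition \ref{prop:half}).
\item We turn the determinant into a list of sets (Lemma \ref{lem:cuts}).
\end{enumerate}

\subsection{Preliminaries}

A \emph{damping} is a function $\phi\colon\cA\times\cB\to(0,1]$. Its \emph{cost} is $\kappa=2n\,\E\log(1/\phi(X,Y))$. It defines a contraction $A\colon L^2(p)\to L^2(q)$ by
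\[
(Af)(y)=\E[\phi(X,Y)f(X)|Y=y]=\sum_xp_x\,(\ell\phi)(x,y)f(x).
\]
Put $K=A^*A$ and $\Delta=\id-K$. In this appendix $0\le\lambda_1\le\dots\le\lambda_a\le1$ are the eigenvalues of $\Delta$, and
\[
\theta=\tr K=\sum_{x,y}p_xq_y\,(\ell\phi)(x,y)^2>0 .
\]
For $\phi=1$ this agrees with Section \ref{sec:cheeger}. If $\lambda_1>0$ we put $G=\Delta^{-1}-\id$, so that $\Delta G=K$. For $U\subseteq\cA$ define
\begin{equation}\label{eq:cut}
\cut(U)=\langle\one_U,\Delta\one_U\rangle=p(U)-\|A\one_U\|^2\ \ge\ \err(U).
\end{equation}
The inequality holds because $0\le(A\one_U)(y)\le\PP(X\in U|Y=y)$.

Given a partition of $\cA$ into \emph{cells} $E_1,\ldots,E_k$, let $W$ be the space of functions that are constant on cells. Let $\Pi^\perp$ be the orthogonal projection onto $W^\perp$. A subscript $W$ or $W^\perp$ denotes the compression of an operator to that space.

\begin{lemma}\label{lem:trunc}
The damping $\phi_0=\min\{1,\sqrt{2n/\ell}\}$ satisfies
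\[
\kappa\le6\Psi_n,\qquad\sum_{j\ge2}(1-\lambda_j)\le12\Psi_n,\qquad\theta\le2+24\Psi_n .
\]
\end{lemma}

\begin{proof}
One has $g(z)\ge z^2/4$ on $[-1,2]$, and $g(z)\ge z(1+\log z)/3$ for $z\ge1$. Hence $n^2g(\frac{\ell-1}{n})$ is at least $(\ell-1)^2/4$ if $\ell\le2n$, and at least $\frac{n\ell}{6}(1+\log\frac{\ell}{2n})$ if $\ell>2n$. By (\ref{eq:psi}), $\kappa=n\E\log_+\frac{\ell}{2n}\le6\Psi_n$ and $\sum p_xq_y(\ell\phi_0-1)^2\le12\Psi_n$. The last sum is the squared Hilbert--Schmidt distance from $A$ to an operator of rank one and norm one. This gives the other two bounds.
\end{proof}

\subsection{A damped second moment}

Let $K(x,x')=\sum_yq_y(\ell\phi)(x,y)(\ell\phi)(x',y)$ be the kernel of $K$. For $t\in\mathbb Z_{\ge0}^\cA$ choose a sequence $(x_i)$ with tallies $t$, and put
\[
w(t)=\per\big[K(x_i,x_j)\big]_{i,j}\ \prod_x\frac{p_x^{t_x}}{t_x!}\ >0 .
\]
MacMahon's master theorem, in its form for permanents \cite{VJ}, states that
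\begin{equation}\label{eq:mac}
\sum_tw(t)\prod_xu_x^{t_x}=\det(\id-K\operatorname{diag}(u))^{-1}.
\end{equation}
Write $|t|=\sum_xt_x$, and let $P_T$ and $P_S$ be the distributions of $T$ and $S$.

\begin{lemma}\label{lem:second}
For every damping,
\[
\cL_n\ \le\ \kappa+\E\log\frac{w(T)}{P_T(T)}\ \le\ \kappa+\log\sum_{|t|=n}w(t)\ \le\ \kappa+\sum_{j\ge2}\log\frac1{\lambda_j}.
\]
\end{lemma}

\begin{proof}
For sequences $\vec x,\vec y$ with tallies $t,s$, put $\Lambda_\phi(t,s)=\frac1{n!}\per[(\ell\phi)(x_i,y_j)]_{i,j}$. Summing over all arrangements gives
\[
\E\Big[\one_{T=t,S=s}\prod_i\phi(X_i,Y_i)\Big]=P_T(t)P_S(s)\Lambda_\phi(t,s).
\]
Thus $\cL_n=\E\log\Lambda_1$, and $\Lambda_\phi/\Lambda_1=\E[\prod_i\phi(X_i,Y_i)|T,S]$. Jensen's inequality gives $2\,\E\log(\Lambda_\phi/\Lambda_1)\ge-\kappa$. So $\cL_n\le\kappa+\E\log(\Lambda_\phi^2/\Lambda_1)$. Expanding the square and summing over independent $y_j\sim q$,
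\[
\E[\Lambda_\phi^2/\Lambda_1\,|\,T=t]=\sum_sP_S(s)\Lambda_\phi(t,s)^2=\frac{\per[K(x_i,x_j)]}{n!}=\frac{w(t)}{P_T(t)} .
\]
Two more applications of Jensen's inequality give the first two bounds. By (\ref{eq:mac}), $\sum_{|t|=n}w(t)$ is the sum of all monomials of degree $n$ in $1-\lambda_1,\ldots,1-\lambda_a$. As $1-\lambda_1\le1$, this is at most $\prod_{j\ge2}\lambda_j^{-1}$.
\end{proof}

\subsection{Reduction to few cells}

The next proof adapts the greedy facility location algorithm of Mettu and Plaxton \cite{MP}.

\begin{lemma}\label{lem:cells}
Fix a damping, and let $\Sigma$ be a positive semidefinite operator on $L^2(p)$ with $\delta:=\tr(\Delta\Sigma)>0$. Then there is a partition into $k\le1+93\theta$ cells with $\tr(\Pi^\perp\Sigma)\le832\,\delta$.
\end{lemma}

\begin{proof}
Write $\Sigma=\sum_{j\le a}f_j\otimes f_j$. Define vectors $\xi(x)=(f_j(x))_j$ and $\zeta(y)=((Af_j)(y))_j$ in $\mathbb R^a$. Abbreviate $\xi=\xi(X)$, $\zeta=\zeta(Y)$ and $\phi=\phi(X,Y)$. Since $\E[\phi\,\xi\cdot\zeta]=\E|\zeta|^2$,
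\begin{equation}\label{eq:delta}
\delta=\E|\xi|^2-\E|\zeta|^2=\E\big[\phi|\xi-\zeta|^2+(1-\phi)(|\xi|^2+|\zeta|^2)\big].
\end{equation}
In particular $\E|\xi-\zeta|^2\le2\delta$. Put $\tau=\delta/\theta$. For $z\in\mathbb R^a$ let
\[
R(z)=\min\{R>0:R^2\,\PP(|\xi-z|\le R)\ge\tau\},\qquad r(z)=\min\{R(z),|z|\}.
\]
Both functions are $1$-Lipschitz.

\emph{The radii are small on average.} Fix $y$ and let $R=R(\zeta(y))$. The set $B=\{x:|\xi(x)-\zeta(y)|\le R/2\}$ has $p(B)<4\tau/R^2$. Put $\theta_y=\sum_xp_x(\ell\phi)(x,y)^2$. By Cauchy--Schwarz,
\[
\E[\phi\one_B(X)|Y=y]\le2\sqrt{\tau\theta_y}/R .
\]
So either $R^2\le16\tau\theta_y$, or the left side is below $\frac12$. In the second case, the last integrand in (\ref{eq:delta}) has conditional mean at least $\frac12\min\{R/2,|\zeta(y)|\}^2\ge r(\zeta(y))^2/8$. Averaging over $y$ gives $\E r(\zeta)^2\le16\tau\theta+8\delta=24\delta$. Hence
\[
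\E r(\xi)^2\le2\,\E r(\zeta)^2+2\,\E|\xi-\zeta|^2\le52\delta .
\]

\emph{Choice of cells.} Start with the origin as the only centre. Go through $x\in\cA$ in increasing order of $R_x=R(\xi(x))$. Select $x$, and make $\xi(x)$ a centre, if no existing centre lies within distance $4R_x$ of it. In the end every $\xi(x)$ is within $4r(\xi(x))$ of a centre. Partition $\cA$ by nearest centre. The trace $\tr(\Pi^\perp\Sigma)$ is the mean squared distance from $\xi$ to the mean of its cell, so it is at most $16\cdot52\,\delta=832\,\delta$.

\emph{Number of cells.} The closed balls of radius $R_x$ around the selected points $\xi(x)$ are disjoint. Let $\xi(x')$ lie in such a ball. Then $|\xi(x')|\ge3R_x$. Also $R_{x'}\ge\frac34R_x$, since otherwise $x'$ was handled earlier and left a centre within $4R_x$ of $\xi(x)$. So each ball contributes at least $\frac9{16}\tau$ to $\E r(\xi)^2$. There are therefore at most $\frac{16}{9}\cdot52\,\theta\le93\theta$ selected points.
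\end{proof}

\subsection{Halving the determinant}

A \emph{complex Gaussian with covariance $\Sigma$} will mean $(z'+\mathrm iz'')/\sqrt2$, where $z'$ and $z''$ are independent centred real Gaussian vectors with covariance $\Sigma$.

\begin{lemma}\label{lem:ball}
Let $z\in\mathbb C^k$ be a complex Gaussian with covariance $\Sigma$. For all $r_1,\ldots,r_k\ge0$ and $0<\alpha\le1$,
\[
\E\prod_j\e^{-\alpha(|z_j|-r_j)^2}\le(12/\sqrt\alpha)^k\det(\id+\Sigma)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\tilde z=z+z^\circ$, with $z^\circ$ an independent complex Gaussian of covariance $\id$. Put $f_j(s)=\e^{-\alpha(s-r_j)^2/2}$. Then $f_j(|\tilde z_j|)\ge\e^{-\alpha(|z_j|-r_j)^2-\alpha|z_j^\circ|^2}$. So the left side is at most $2^k\,\E\prod_jf_j(|\tilde z_j|)$.

The distribution of $\tilde z$ is invariant under multiplication by a common phase $\e^{\mathrm i\omega}$. The mean of $\log|\cos\omega|$ is $-\log2$. By Jensen's inequality, the mean over $\omega$ of $\prod_j|\operatorname{Re}(\e^{\mathrm i\omega}\tilde z_j)|/|\tilde z_j|$ is at least $2^{-k}$. Hence
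\[
\E\prod_jf_j(|\tilde z_j|)\le2^k\,\E\prod_jf_j(|\tilde z_j|)\frac{|\operatorname{Re}\tilde z_j|}{|\tilde z_j|}.
\]
Condition on $\operatorname{Im}\tilde z$. The density of $\operatorname{Re}\tilde z$ is at most $\pi^{-k/2}\det(\id+\Sigma)^{-1/2}$. For each real $v$,
\[
\int_{\mathbb R}f_j\big(\sqrt{u^2+v^2}\big)\frac{|u|}{\sqrt{u^2+v^2}}\,\mathrm du=2\int_{|v|}^\infty f_j(s)\,\mathrm ds\le2\sqrt{2\pi/\alpha}.
\]
The factors multiply to $(8\sqrt{2/\alpha})^k\det(\id+\Sigma)^{-1/2}$.
\end{proof}

\begin{proposition}\label{prop:half}
For every damping with $\lambda_1>0$,
\[
\cL_n\le\kappa-\tfrac12\log(n\det\Delta)+O(1+\theta).
\]
\end{proposition}

\begin{proof}
We use the Gaussian representation of the permanental process \cite{MM}. Let $\psi$ be a complex Gaussian function on $\cA$ whose covariance operator on $L^2(p)$ is $G$. Given $\psi$, let the $T_x$ be independent Poisson variables with means $p_x|\psi(x)|^2$. Call this joint distribution $\mathbb B$. Under $\mathbb B$ the generating function of $T$ is
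\[
\det\big(\id+G(\id-\operatorname{diag}(u))\big)^{-1}=\det\Delta\cdot\det(\id-K\operatorname{diag}(u))^{-1}.
\]
By (\ref{eq:mac}), $\mathbb B(T=t)=w(t)\det\Delta$. Let $\mathbb J$ be the distribution under which $T\sim P_T$, and $\psi$ given $T$ is distributed as under $\mathbb B$. It has a bounded density with respect to $\mathbb B$. The first inequality of Lemma \ref{lem:second} now reads
\begin{equation}\label{eq:gain}
\cL_n\le\kappa-\log\det\Delta-\KL(\mathbb J\|\mathbb B).
\end{equation}
We bound the last term by the variational inequality $\KL(\mathbb J\|\mathbb B)\ge\E_{\mathbb J}F-\log\E_{\mathbb B}\e^F$.

\emph{Choice of $F$.} Define $\Sigma$ by $\langle f,\Sigma f\rangle=\E_{\mathbb J}|\langle\psi,f\rangle|^2$ for real $f$, and let $\beta=1/1664$. Lemma \ref{lem:cells}, applied to $\beta\Sigma+\frac12G$, gives $k\le1+93\theta$ cells $E_j$ with
\begin{equation}\label{eq:adapt}
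\beta\tr(\Pi^\perp\Sigma)+\tfrac12\tr(\Pi^\perp G)\le\tfrac12\tr(\Delta\Sigma)+416\,\theta .
\end{equation}
Put $N_j=\sum_{x\in E_j}T_x$ and $r_j=\sqrt{np(E_j)}$. Let $F=-\infty$ if $|T|\ne n$, and otherwise
\[
F=\tfrac12\langle\psi,\Delta\psi\rangle-\beta\|\Pi^\perp\psi\|^2-\sum_j\big(\sqrt{N_j}-r_j\big)^2 .
\]
Under $\mathbb J$, each term of the last sum has mean at most $\Var(N_j)/r_j^2\le1$. So (\ref{eq:adapt}) gives
\begin{equation}\label{eq:EF}
\E_{\mathbb J}F\ge\tfrac12\tr(\Pi^\perp G)-416\,\theta-k .
\end{equation}

\emph{Averaging $\e^F$ over $T$.} Let $z_j=\langle\psi,\one_{E_j}\rangle/\sqrt{p(E_j)}$ and $s_j=\|\psi\one_{E_j}\|\ge|z_j|$. Then
\[
\|\Pi^\perp\psi\|^2=\sum_j(s_j^2-|z_j|^2)\ge\sum_j(s_j-|z_j|)^2 .
\]
Under $\mathbb B$ and given $\psi$, the $N_j$ are independent Poisson variables with means $s_j^2$. From $\log x\le x-1$ and Stirling's bound,
\[
\Poi(m;s^2)\le\Poi(m;m)\,\e^{-(s-\sqrt m)^2}\le(m+1)^{-1/2}\e^{-(s-\sqrt m)^2}.
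\]
Since $\beta\le\frac12$, Cauchy--Schwarz gives
\[
\beta(s_j-|z_j|)^2+(s_j-\sqrt m)^2+(\sqrt m-r_j)^2\ge\tfrac\beta3(|z_j|-r_j)^2+\tfrac12(\sqrt m-r_j)^2 .
\]
Therefore
\[
\E_{\mathbb B}[\e^F|\psi]\le\e^{\langle\psi,\Delta\psi\rangle/2}\prod_j\e^{-\beta(|z_j|-r_j)^2/3}\sum_{m_1+\dots+m_k=n}\ \prod_j\frac{\e^{-(\sqrt{m_j}-r_j)^2/2}}{\sqrt{m_j+1}} .
\]
Grouping $m$ by $\lfloor\sqrt m\rfloor$ shows that $\sum_{m\ge0}(m+1)^{-1/2}\e^{-(\sqrt m-r)^2/2}=O(1)$, uniformly in $r$. In each term of the constrained sum, some $m_j$ is at least $n/k$. Its factor is at most $\sqrt{k/n}$, and its value is determined by the other coordinates. So the constrained sum is at most $\e^{O(k)}n^{-1/2}$.

\emph{Averaging over $\psi$.} In an eigenbasis of $\Delta$, the coordinates of $\psi$ are independent with variances $(1-\lambda_j)/\lambda_j$. Hence
\[
\E_{\mathbb B}\,\e^{\langle\psi,\Delta\psi\rangle/2}=\det(\id-K/2)^{-1}\le\e^\theta .
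\]
Weighting by this exponential and normalising makes $\psi$ a complex Gaussian with covariance $G(\id-K/2)^{-1}\succeq G$. The vector $z$ then has covariance at least $G_W$. Lemma \ref{lem:ball} gives
\[
\log\E_{\mathbb B}\e^F\le\theta+O(k)-\tfrac12\log n-\tfrac12\log\det(\id+G_W).
\]
By Fischer's inequality,
\[
-\log\det\Delta=\log\det(\id+G)\le\log\det(\id+G_W)+\tr(\Pi^\perp G).
\]
Together with (\ref{eq:EF}), this yields $\KL(\mathbb J\|\mathbb B)\ge\frac12\log n-\frac12\log\det\Delta-O(1+\theta)$. Substitute this into (\ref{eq:gain}).
\end{proof}

\subsection{From the determinant to a list}

\begin{lemma}\label{lem:cuts}
Fix a damping with $\lambda_1>0$ and a partition into cells $E_1,\ldots,E_k$, in any order. There are unions of cells $U_j$ with $E_j\subseteq U_j\subseteq E_1\cup\dots\cup E_j$ such that
\[
-\log\det\Delta\le\sum_{j=1}^k\log\frac{p(E_j)}{\cut(U_j)}+\tr(\Pi^\perp G)+k\log8 .
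\]
\end{lemma}

\begin{proof}
Let $M_{uv}=\langle\one_{E_u},\Delta\one_{E_v}\rangle$, so that $\det\Delta_W=\det M/\prod_jp(E_j)$. By Jacobi's identity for complementary minors,
\[
\det\Delta_W/\det\Delta=\det(\id+G_{W^\perp})\le\e^{\tr(\Pi^\perp G)}.
\]
So it suffices to achieve $\prod_j\cut(U_j)\le8^k\det M$.

The matrix $M$ is positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Add a vertex $k+1$, let $e_1,\ldots,e_k$ be the standard basis of $\mathbb R^k$, and put $e_{k+1}=0$. Then
\[
M=\sum_{u<v\le k+1}c_{uv}(e_u-e_v)(e_u-e_v)^{\mathrm T}
\]
with edge weights $c_{uv}\ge0$. For a union of cells $U$, $\cut(U)$ is the total weight of the edges that leave the corresponding vertex set. The effective resistances $\Omega_{uv}=(e_u-e_v)^{\mathrm T}M^{-1}(e_u-e_v)$ satisfy Foster's identity $\sum_{u<v}c_{uv}\Omega_{uv}=\tr(MM^{-1})=k$.

For $i\in\mathbb Z$, let $\mathcal G_i$ be the graph on $\{1,\ldots,k+1\}$ that joins $u$ and $v$ when $\Omega_{uv}\le2^i$. For $j\le k$, let $i(j)$ be the largest $i$ for which $j$ is the largest vertex of its component in $\mathcal G_i$. Let $U_j$ be the union of the cells of that component.

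An edge $uv$ that leaves $U_j$ has $\Omega_{uv}>2^{i(j)}$. At each level $i$ it leaves at most two components. Hence
\[
\sum_j2^{i(j)}\cut(U_j)\le\sum_{u<v}c_{uv}\sum_{i:\,2^i<\Omega_{uv}}2\cdot2^i\le4k .
\]
By the inequality of arithmetic and geometric means, $\prod_j\cut(U_j)\le4^k\prod_j2^{-i(j)}$.

From $\mathcal G_i$ to $\mathcal G_{i+1}$ the number of components drops by $\#\{j:i(j)=i\}$. Build a spanning tree level by level. Its resistances then have product at most $\prod_j2^{i(j)+1}$. The vectors $e_u-e_v$ of its edges form a basis of determinant $\pm1$. Their Gram matrix with respect to $M^{-1}$ has determinant $1/\det M$, and its diagonal entries are these resistances. Hadamard's inequality gives $1/\det M\le\prod_j2^{i(j)+1}$, which finishes the proof.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Suppose first that $\Psi_n\le\frac1{24}$. For the damping $\phi_0$, Lemma \ref{lem:trunc} gives $\lambda_2\ge\frac12$, and Lemma \ref{lem:second} gives $\cL_n\le6\Psi_n+24\Psi_n$. So the empty list works. From now on $\Psi_n>\frac1{24}$, so that $1=O(\Psi_n)$.

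\emph{The damping.} Let $\phi_1=\e^{-1/n}\phi_0$, with associated operators $A_1$ and $G_1$. Lemma \ref{lem:cells}, applied to $\phi_1$ and $\Sigma=G_1$, gives $k=O(\Psi_n)$ cells with $\tr(\Pi^\perp G_1)=O(\Psi_n)$. Order them by increasing probability. Let $V$ be multiplication by the function that equals $\exp(-1/(np(E_j)))$ on $E_j$. Let $\phi$ be the product of $\phi_1$ and this function. For the damping $\phi$ we have
\[
\kappa\le6\Psi_n+2+2k=O(\Psi_n),\qquad\theta=O(\Psi_n),\qquad A=A_1V .
\]
Moreover,
\[
G=VA_1^*(\id-A_1V^2A_1^*)^{-1}A_1V\preceq VG_1V .
\]
The contraction $V$ commutes with $\Pi^\perp$, so $\tr(\Pi^\perp G)\le\tr(\Pi^\perp G_1)$. Proposition \ref{prop:half} and Lemma \ref{lem:cuts} now give sets $U_1,\ldots,U_k$ with
\begin{equation}\label{eq:almost}
2\cL_n\le\sum_{j=1}^k\log\frac{p(E_j)}{\cut(U_j)}-\log n+O(\Psi_n).
\end{equation}

\emph{The list.} Since $\|A\one_{U_j}\|\le\|V\one_{U_j}\|$ and $E_j\subseteq U_j$,
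\[
\cut(U_j)\ge p(E_j)\big(1-\e^{-2/(np(E_j))}\big)\ge\min\{p(E_j)/2,\,1/n\}.
\]
Let $\mathcal J=\{j<k:p(E_j)\ge2/n\}$. There are three kinds of terms in (\ref{eq:almost}).
\begin{itemize}
\item For $j\in\mathcal J$, this bound and (\ref{eq:cut}) give $\cut(U_j)\ge\frac12(\err(U_j)+1/n)$.
\item For the other $j<k$, the term is at most $\log2$.
\item For $j=k$ we have $p(E_k)\ge1/k$, so $\cut(U_k)\ge1/(2kn)$.
\end{itemize}
Hence
\[
2\cL_n\le\log p(E_k)+\sum_{j\in\mathcal J}\log\frac{p(E_j)}{5(\err(U_j)+1/n)}+O(\Psi_n).
\]
Let $\cU=(U_j)_{j\in\mathcal J}$. The new part of $U_j$ contains $E_j$, and no set in $\cU$ meets $E_k$. So $\cU$ is a list, of length $O(\Psi_n)$. By the product formula in (\ref{eq:v}), the right side is at most $2\Gamma_n(\cU)+O(\Psi_n)$.
\end{proof}

\section{Proofs for Sections \ref{sec:avg}--\ref{sec:protocols}}

\begin{proof}[Proof of Proposition \ref{prop:logn}]
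For $\ell>n$ one has $n^2g(\frac{\ell-1}{n})\ge n\ell(\log\frac\ell n-1)$. So $\cL_n\ge\Psi_n\ge n\E\log_+\frac\ell n-n$. For the upper bound, use $\phi_0$. It has $\kappa\le n\E\log_+\frac\ell n$ and $\theta=\E\min\{\ell,2n\}\le2n$. Taking $u=\frac12$ in (\ref{eq:mac}) gives $\sum_{|t|=n}w(t)\le2^n\e^\theta\le\e^{3n}$. Apply Lemma \ref{lem:second}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cheeger}]
One direction follows from $\lambda_j\le2h_j$. The other uses only Lemmas \ref{lem:cells} and \ref{lem:cuts}, whose proofs do not need $\cB$ to be finite.

Take the constant damping $\sqrt{1-\eta}$ with $0<\eta<1$. Its operator $\Delta$ has eigenvalues $\eta+(1-\eta)\lambda_j$. Apply Lemma \ref{lem:cells} to $\Sigma=G$, order the $k\le k^*$ cells by increasing probability, and apply Lemma \ref{lem:cuts}. With $\gamma_j=2\cut(U_j)/p(E_j)$ we get
\begin{equation}\label{eq:ch}
\log\frac1\eta+\sum_{j\ge2}\log\frac1{\eta+(1-\eta)\lambda_j}\le\sum_{j=1}^k\log\frac1{\gamma_j}+O(\theta).
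\end{equation}

Fix $s\in(0,1)$ and let $\mathcal J=\{j:\gamma_j\le s\}$. For $j\in\mathcal J$, the sets $U_j'=U_j\setminus\bigcup_{i\in\mathcal J,\,i<j}U_i$ are disjoint, and $U'_j\supseteq E_j$. An edge that leaves $U_j'$ also leaves some $U_i$ with $i\in\mathcal J$ and $i\le j$, and then $p(E_i)\le p(U'_j)$. Each edge leaves at most two of the $U_j'$. So
\[
\sum_{j\in\mathcal J}\frac{\cut(U'_j)}{p(U'_j)}\le\sum_{j\in\mathcal J}\gamma_j .
\]
At least $\sum_{j\in\mathcal J}(1-\gamma_j/s)$ of these ratios are therefore at most $s$. Since $\cut(U)\ge\max\{\err(U),\eta p(U)\}$,
\[
\sum_{j=1}^k\max\{0,1-\gamma_j/s\}\le\one_{s\ge\eta}+\#\{2\le j\le k^*:h_j\le s\}.
\]
Integrating against $\mathrm ds/s$ over $(0,1)$ gives $\sum_j(\log\frac1{\gamma_j}-1)\le\log\frac1\eta+\sum_{j=2}^{k^*}\log\frac1{h_j}$. Insert this in (\ref{eq:ch}) and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LH}]
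Let $X$ be uniform on $\{1,\ldots,m\}$ and let $Y\sim P_X$, so that $\theta\le1+\mathsf C$. Han and Niles-Weed \cite{HNW} show that the $\chi^2$-divergence in question is at most $\prod_{j\ge2}\lambda_j^{-1}-1$; see also \cite[(17)]{LH}. We claim that $h_{j+1}\ge\frac12\e^{-\mathsf D_j}$.

Take $j$ classes with parameter $D$. Among $j+1$ disjoint sets there is one, $U$, that holds at most half of each class. Consider a class that meets $U$. Let $\alpha\le\alpha'$ be its masses inside and outside $U$, and let $f,f'$ be the corresponding average densities of $Y$. By joint concavity, $\int\sqrt{ff'}\ge\e^{-D/2}$. The class contributes
\[
\int\frac{\alpha f\cdot\alpha'f'}{\alpha f+\alpha'f'}\ge\alpha\int\frac{ff'}{f+f'}\ge\frac\alpha2\Big(\int\sqrt{ff'}\Big)^2\ge\frac\alpha2\e^{-D}
\]
to $\E\Var(\one_U(X)|Y,\text{class})$, which is at most $\err(U)$. This proves the claim. We may assume $\mathsf D_1<\infty$, and then $\lambda_2>0$. Apply Proposition \ref{prop:cheeger}, and use that $\mathsf D_j$ is nonincreasing in $j$.
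\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:grr}]
Here $\ell-1$ equals $\rho(a-1)$ if $x=y$, and $-\rho$ otherwise. We have $g(z)\asymp z\log(1+z)$ for $z\ge0$ and $g(z)\asymp z^2$ for $z\le0$. So $\Psi_n\asymp B_1+\rho^2\asymp B_1$. It remains to show that $\Gamma_n=B_2+O(B_1)$.

With $\lambda=1-\rho^2$ one has $\err(U)=\lambda p(U)(1-p(U))$. The function $v\mapsto\log(v/(\lambda v+1/n))$ is increasing and concave. By (\ref{eq:v}), a list of length $k\ge1$ satisfies
\begin{equation}\label{eq:grr}
2\Gamma_n(\cU)\le k\log\frac1{5(\lambda+k/n)} .
\end{equation}
If $\lambda\ge\frac15$, then $\Gamma_n=0$. Also either $B_2=0$, or $a<n$ and $B_2=O(a\rho^2)=O(B_1)$.

If $\lambda<\frac15$, then $\min\{a,n\}=O(B_1)$. For $a\ge n$ we have $B_2=0$, and $\Gamma_n=O(n)$ by (\ref{eq:grr}). For $a<n$, the right side of (\ref{eq:grr}) is at most $2B_2+k\log(a/k)\le2B_2+a$. Conversely, the empty list or the list of $a-1$ singletons has value at least $B_2-O(a)$.
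\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Compute $\Psi_n$, and return the empty list if $\Psi_n\le\frac1{24}$. Otherwise compute $G_1$ by a matrix inversion. The distances needed in Lemma \ref{lem:cells} can be read from its entries, and the radii $R_x$ are found by sorting. A second inversion gives the resistances of Lemma \ref{lem:cuts}. The graphs $\mathcal G_i$ change only at the levels $\lceil\log_2\Omega_{uv}\rceil$, and their components give the list. The partition in Proposition \ref{prop:half} is used only in the analysis.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BH} Z. Bai and T. Hsing. The broken sample problem. \emph{Probab. Theory Related Fields} 131, 2005.
\bibitem{BBGN} B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem{BHJ} A. D. Barbour, L. Holst and S. Janson. \emph{Poisson Approximation}. Oxford University Press, 1992.
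\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem{EFM} Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. \emph{SODA}, 2019.
\bibitem{FMT} V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. \emph{FOCS}, 2021.
\bibitem{HNW} Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
\bibitem{JWX} S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai--Hsing and high-dimensional extensions. Preprint, 2025.
\bibitem{LOT} J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61, 2014.
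\bibitem{LH} Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, version of September 2026.
\bibitem{LSL} M. Lopuhaä-Zwakenberg, B. \v{S}kori\'{c} and N. Li. Information-theoretic metrics for Local Differential Privacy protocols. arXiv:1910.07826.
\bibitem{Mak} A. Makur. Coding theorems for noisy permutation channels. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{McC} P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.
\bibitem{MM} P. McCullagh and J. M{\o}ller. The permanental process. \emph{Adv. Appl. Probab.} 38, 2006.
\bibitem{MP} R. R. Mettu and C. G. Plaxton. The online median problem. \emph{SIAM J. Comput.} 32, 2003.
\bibitem{Shv} A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.
\bibitem{SCW} P. Su, H. Cheng and P. Wang. Mutual information bounds in the shuffle model. Preprint, 2025.
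\bibitem{TL} S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.
\bibitem{TP} J. Tang and Y. Polyanskiy. Capacity of noisy permutation channels. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{VJ} D. Vere-Jones. A generalization of permanents and determinants. \emph{Linear Algebra Appl.} 111, 1988.
\end{thebibliography}

\end{document}
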